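# The Logarithmic Factor in the Convergence Rate of the Group-Specific Recommender System

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi, Qu, Wang and Shen (2017) bound the squared Hellinger error of their recommender system by $1/d$ times a logarithm, where $d$ is the number of ratings per parameter. We determine how much of this logarithm is needed. We assume uniform sampling and a sub-Gaussian exponential family of ratings, with bounded means and variances bounded away from zero.

For every known continuous nondecreasing mean function, with $K\ge3$ latent factors and scores confined to a symmetric interval, we find the minimax risk up to constants that do not depend on the function. The correct logarithm is that of an explicit index, which measures how abruptly the function passes from flat to steep. Maximum likelihood attains this risk. For $K=1$ no such function requires a logarithm. With bounded factors, $K\ge3$ and $d\ge1$, a logistic mean curve gives the rate $\log\{e\min(K,d)\}/d$. Finally, one non-monotone Lipschitz mean function makes the whole logarithm of Bi et al. necessary when $K\ge3$ and the numbers of users and items are comparable.

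**Key words:** Doubling measure; Hellinger distance; Link function; Local entropy; Matrix completion; Minimax lower bound.

## 1 Introduction

Recommender systems predict the ratings that users would give to items they have not seen. In a latent factor model, each user-item pair has a score, and a mean function converts the score into an expected rating. Because rating scales are bounded, this function often flattens out. Predictions are clipped to the ends of the scale, probabilistic matrix factorization passes the score through a logistic curve (Salakhutdinov and Mnih, 2008), and item response models use curves with asymptotes inside $(0,1)$ (Barton and Lord, 1981).

Bi et al. (2017) add group effects to the latent factors and allow a general mean function. For $n$ users, $m$ items, $K$ factors and $|\Omega|$ ratings, their Theorem 1 gives the squared Hellinger rate

$$
\frac1d\log\frac{|\Omega|}{\sqrt{nmK}}
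=\frac1d\Big\{\log d+\frac12\log K+\log\frac{n+m}{\sqrt{nm}}\Big\},
\qquad d=\frac{|\Omega|}{(n+m)K}.\tag{1}
$$

Other results leave a logarithmic gap at this level of generality. The bounds of Davenport et al. (2014) and Lafond (2015) for estimating the scores deteriorate as the link flattens. Chen and Li (2022) obtain the sharp rate $1/d$ for canonical links and factors of bounded Euclidean norm, where the link cannot flatten. The bound of Baraud and Chen (2020) for VC-subgraph classes is unaffected by a strictly monotone link and gives $\log(ed)/d$ here. The lower bounds of Sambasivan and Haupt (2018) for bounded factors have no logarithm. Ganti, Balzano and Willett (2015) study an unknown monotone link, and Mazumdar and Rawat (2018) study rectified observations.

In this article we show that neither $1/d$ nor $\log(ed)/d$ is the general answer. Under the sampling and noise assumptions of Section 2, we obtain three results.

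First, for a continuous nondecreasing mean function, bounded scores and $K\ge3$, the minimax risk is $\log(eJ)/d$, capped by the trivial bound. The index $J$ is defined in (3). Rates such as $(\log\log d)/d$ occur, and with bounded factors a logistic mean curve costs a logarithm of the rank.

Second, for $K=1$ the logarithm disappears for all of these functions.

Third, without monotonicity, the terms $\log d$ and $\log K$ in (1) are both necessary for one fixed Lipschitz mean function and all $K\ge3$. The last term in (1) is never necessary for a Lipschitz mean function.

The main tool is a local entropy bound for nonlinear transforms of low-rank matrices. The usual volume comparison is unavailable because the class is not convex, and the link may be neither smooth nor invertible. We instead encode the error by a random polynomial in the latent factors. Its degree is polynomial in $J$, and the entropy depends only on the logarithm of the degree.

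Several ingredients have earlier sources. Srebro, Alon and Jaakkola (2005) applied Warren's (1968) theorem to collaborative filtering, and packing by random tests is due to Dudley (1978). Our random thresholds are related to the Orlicz-norm sketches of Andoni et al. (2018). Logarithms caused by selecting among many alternatives appear in Massart and Nédélec (2006) and Gao, Lu and Zhou (2015). Chanpuriya et al. (2020) represent sparse patterns by thresholded low-rank matrices.

Section 2 gives the model and Section 3 introduces the index. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Background and Notation

User $u$ belongs to a known group $v_u$, and item $i$ to a known group $j_i$. The groupings are arbitrary. The score is

$$\theta_{ui}=(\mathbf p_u+\mathbf s_{v_u})'(\mathbf q_i+\mathbf t_{j_i}),$$

where all four vectors lie in $\mathbb R^K$. Let $\gamma$ collect these vectors. Write $D=(n+m)K$, so that $d=|\Omega|/D$. The expected rating is $\mu(\theta_{ui})$ for a known continuous function $\mu$.

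**Assumption 1.** We observe $|\Omega|\le nm$ independent ratings, at pairs $(u,i)$ drawn uniformly with replacement, and $K\le\min(n,m)$.

**Assumption 2.** A rating has density $f(r\mid\theta)=\exp\{g(\theta)r-\psi(g(\theta))\}$ with respect to a fixed measure, where $\psi'(g(\theta))=\mu(\theta)$. For some $\kappa\ge1$, we have $\psi''\le\kappa$ on $\mathbb R$, $\psi''\ge1/\kappa$ on the range of $g$, and $\sup\mu-\inf\mu\le\kappa$.

Examples are Gaussian ratings with bounded means, and binary ratings with probabilities bounded away from 0 and 1. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $\kappa$.

Let $h_\Theta^2(\theta,\tilde\theta)=\int\{f^{1/2}(r\mid\theta)-f^{1/2}(r\mid\tilde\theta)\}^2$. With $g=g(\theta)$ and $\tilde g=g(\tilde\theta)$, this equals $2-2\exp[\psi\{(g+\tilde g)/2\}-\{\psi(g)+\psi(\tilde g)\}/2]$. Since $|g-\tilde g|\le\kappa^2$, Taylor's theorem gives

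$$h_\Theta^2(\theta,\tilde\theta)\asymp \mathrm{KL}(\theta,\tilde\theta)\asymp(g-\tilde g)^2\asymp\{\mu(\theta)-\mu(\tilde\theta)\}^2.\tag{2}$$

The loss is $h^2(\hat\gamma,\gamma)=(nm)^{-1}\sum_{u,i}h_\Theta^2(\hat\theta_{ui},\theta_{ui})$. We write $\mathcal R(\mathcal S)$ for the minimax expected loss over a parameter set $\mathcal S$, allowing arbitrary estimators of the $nm$ densities. For $0<A<\infty$ and $0<L\le\infty$, let

$$\mathcal S_L=\{\gamma:\|\gamma\|_\infty\le L\},\qquad
\mathcal S(A,L)=\{\gamma\in\mathcal S_L:\max_{u,i}|\theta_{ui}|\le A\}.$$

For finite $L$, the set $\mathcal S_L=\mathcal S(4KL^2,L)$ is the parameter space of Bi et al. when their bound on the penalty is inactive.

A *penalized likelihood estimator* over $\mathcal S$ is a minimizer over $\mathcal S$ of $-\sum_\Omega\log f(r_{ui}\mid\theta_{ui})+\lambda\,\mathrm{Pen}(\gamma)$, where $\lambda\ge0$ and $\mathrm{Pen}\ge0$. We say that it *attains the rate* $\epsilon^2$ if, for every true $\gamma\in\mathcal S$ and $z>0$,

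$$P\Big[h^2(\hat\gamma,\gamma)>C\Big\{\epsilon^2+\frac{\lambda\,\mathrm{Pen}(\gamma)+z}{|\Omega|}\Big\}\Big]\le e^{-z}.$$

For the ridge penalty on $\mathcal S_L$, we have $\mathrm{Pen}(\gamma)\le2DL^2$. Thus bounded $\lambda$ and $L$ add only $O(1/d)$.

## 3 The General Framework

Suppose that $\mu$ is nondecreasing on $[-A,A]$. For $B=[a,b]$, write $\mu[B]=\mu(b)-\mu(a)$, and put $\omega=\mu(A)-\mu(-A)$. Two nondegenerate closed intervals are *adjacent* if they share exactly one point. Define

$$
J=1\vee\sup_{B_1,B_2}\ \min\Big\{\frac{|B_2|}{|B_1|},\ \frac{\mu[B_1]}{\mu[B_2]},\ d\,\mu[B_1]^2\Big\}.\tag{3}
$$

The supremum is over adjacent $B_1,B_2\subset[-A,A]$, in either order, with $\mu[B_1]>0$. A positive number divided by zero is infinite.

The index is large when a short interval carries a detectable rise and lies next to a long, nearly flat interval. It equals 1 for a linear function, and it never exceeds $1\vee d\omega^2$.

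To see why it matters, give a user of type $j$ and an item of type $l$ the score $a-\Delta(j-l)^2$. These scores have rank at most three. We can place the matching score at the far end of $B_1$ and all other scores in $B_2$. The mean ratings are then nearly constant except on one item type, and finding that type has a logarithmic cost. Theorem 1 shows that no other configuration is harder.

## 4 Theory

Fix a parameter set $\mathcal S$ and a true $\gamma\in\mathcal S$. Consider the error functions $\zeta(u,i)=g(\tilde\theta_{ui})-g(\theta_{ui})$ for $\tilde\gamma\in\mathcal S$. Let $\mathcal N(\varepsilon,\delta)$ be the largest number of these functions with $L_2(\Pi)$ norms at most $\varepsilon$ and pairwise $L_2(\Pi)$ distances at least $\delta\varepsilon$, maximized over probability measures $\Pi$ on user-item pairs.

**Lemma 1.** *Let $\mathcal S=\mathcal S(A,L)$, and let $g$ be continuous and nondecreasing on $[-A,A]$. Suppose that, for some $R\ge2$ and $\eta>0$,*

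$$g[B_1]\le R\,g[B_2]+\eta\quad\text{for all adjacent }B_1,B_2\subset[-A,A]\text{ with }|B_2|\ge R|B_1|.\tag{4}$$

*Then $\mathcal N(\varepsilon,\delta)\le(R/\delta)^{CD}$ for all $\varepsilon\ge\eta/R$ and $0<\delta\le1$, where $C$ is absolute.*

**Theorem 1.** *Under Assumptions 1 and 2, let $\mu$ be nondecreasing on $[-A,A]$. Let $K\ge3$ and $6A\le L^2K^{1/4}$, with $L=\infty$ allowed. Then*

$$\mathcal R\{\mathcal S(A,L)\}\asymp\min\Big\{\omega^2,\ \frac{(n+m)K}{|\Omega|}\log(eJ)\Big\},$$

*and the penalized likelihood estimator attains this rate. The upper bound holds for all $K\ge1$ and all $A,L$.*

The constants do not depend on $\mu$, $A$, $L$ or the groupings, so all of these may change with the sample size. For a fixed mean function we obtain the following.

**Corollary 1.** *In Theorem 1, fix $A$ and a function $\mu$ with $\omega>0$, and let $d\ge1$. Constants may now depend on $\mu$ and $A$.*

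*(i) The risk is $O(1/d)$ over all problem sizes if and only if $\mu$ is doubling. This means that $\mu[B_1]\le C_0\,\mu[B_2]$ for some $C_0$ and all adjacent intervals of equal length in $[-A,A]$.*

*(ii) If, near some interior point, $\mu$ is constant on one side and linear with positive slope on the other, the risk has order $\log(ed)/d$.*

*(iii) Let $\chi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\chi(z)\le z$. For $A=1$, some strictly increasing Lipschitz $\mu$ has risk of order $\{1+\chi(\log d)\}/d$.*

The condition in (i) is the quasisymmetry condition of Beurling and Ahlfors (1956). Part (ii) covers clipping. Part (iii) gives, for example, the factors $\log\log d$ and $(\log d)^\alpha$ for $0<\alpha\le1$.

In the original space $\mathcal S_L$, the range of the scores grows with $K$. As a result, even an analytic mean function can require a logarithm.

**Corollary 2.** *Under Assumptions 1 and 2, let $\mu(\theta)=c_1+c_2/(1+e^{-\theta})$ with $c_2>0$, and fix $L<\infty$. For $K\ge3$ and $d\ge1$,*

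$$\mathcal R(\mathcal S_L)\asymp\frac{(n+m)K}{|\Omega|}\log\{e\min(K,d)\},$$

*with constants depending on $\kappa$, $c_2$ and $L$.*

Some restriction on the rank is necessary in Theorem 1.

**Theorem 2.** *Under Assumptions 1 and 2, let $\mu$ be nondecreasing on $[-A,A]$. If $K=1$ and $6A\le L^2$, then $\mathcal R\{\mathcal S(A,L)\}\asymp\min(\omega^2,1/d)$, and the penalized likelihood estimator attains this rate.*

Bi et al. require the root density to be Lipschitz in the score, but do not require monotonicity. Our last result shows that their rate is sharp at that level of generality.

**Theorem 3.** *Suppose that Assumption 1 holds, fix $L<\infty$, and put $\epsilon_*^2=\min\{1,\log(e+dK)/d\}$.*

*(i) Under Assumption 2, if $\mu$ is Lipschitz, the penalized likelihood estimator over $\mathcal S_L$ attains the rate $\epsilon_*^2$. The constant depends on $\kappa$, $L$ and the Lipschitz constant.*

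*(ii) There is an absolute constant $a_0\in(0,1/4]$ such that, for binary ratings with*

$$\mu(\theta)=\tfrac12+a_0\max\{\sin(2\pi\theta/L^2),0\},$$

*we have $\mathcal R(\mathcal S_L)\asymp\epsilon_*^2$ for all $K\ge3$.*

**Remark 1.** The family in (ii) satisfies the smoothness assumption of Bi et al. with a constant independent of $n$, $m$ and $K$. When $n\asymp m$ and $d\ge1$, its risk has the order of (1), capped at 1. Uniform consistency for this family requires $|\Omega|\gg(n+m)K\log K$. For monotone mean functions, $|\Omega|\gg(n+m)K$ always suffices.

**Remark 2.** Our upper bounds do not use Lemma 2 of Bi et al., which asserts that $h^2(\gamma,\tilde\gamma)\le d_0^2(n+m)\|\gamma-\tilde\gamma\|_2^2/(nm)$ for a constant $d_0$. That inequality needs a restriction on group sizes. With one user group and one item group, changing a single group effect can move every score by a fixed amount while the right side tends to zero.

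## 5 Discussion

The logarithm in (1) has identifiable statistical causes. For monotone mean functions it comes from flat regions next to steep ones, and (3) measures their effect up to a constant. Oscillation adds a separate cost of $\log K$. The lower bounds use zero group effects, so they hold for every choice of clustering.

Our results have several limits. For $K=2$, we show only that the risk lies between the rates in Theorems 1 and 2. For a general monotone $\mu$ on $\mathcal S_L$, Theorem 1 gives a lower bound with $A=L^2K^{1/4}/6$ and an upper bound with $A=4KL^2$. These agree in Corollary 2 but need not always agree. We do not treat vanishing variances or informative missingness. Finally, the upper bounds concern global minimizers, and we make no claim about computing them.

## Appendix

We begin with three auxiliary lemmas based on standard arguments.

### Auxiliary Lemmas

**Lemma A1.** *Let $\Psi$ be a random polynomial on $\mathbb R^D$ of degree at most $q\ge1$. Suppose that $G$ points are given and that, for each pair of them, the indicator of $\{\Psi\ge0\}$ differs at the two points with probability at least $\beta>0$. Then $G\le(32eq/\beta)^{2D}$.*

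*Proof.* Take $s=D+\lceil2\beta^{-1}\log G\rceil$ independent copies of $\Psi$. By a union bound, the $G$ sign vectors are distinct with positive probability. Any $s\ge D$ polynomials of degree at most $q$ on $\mathbb R^D$ have at most $(8eqs/D)^D$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968; in this form, Goldberg and Jerrum, 1995). Hence $z=G^{1/D}$ satisfies $z\le8eq(2+2\beta^{-1}\log z)\le32eq\beta^{-1}\sqrt z$. ∎

**Lemma A2.** *Suppose that $V\ge D$ and $\mathcal N(\varepsilon,\delta)\le(e/\delta)^V$ for every true $\gamma\in\mathcal S$, all $\varepsilon\ge d^{-1/2}$ and all $0<\delta\le1$. Then the penalized likelihood estimator attains the rate $V/|\Omega|$, and $\mathcal R(\mathcal S)\le CV/|\Omega|$.*

*Proof.* We use offset processes, as in Liang, Rakhlin and Sridharan (2015). Fix $s\le2|\Omega|$ user-item pairs $x_1,\dots,x_s$, and write $|\zeta|^2=\sum_t\zeta(x_t)^2$. Let $X_\zeta$ be a centered process with $X_0=0$ and sub-Gaussian increments of scale $C|\zeta-\tilde\zeta|$.

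For $\varrho^2\ge2V$, the entropy hypothesis applies with $\varepsilon=\varrho/\sqrt s$. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) then gives, with probability at least $1-2e^{-v^2}$,

$$\sup_{|\zeta|\le\varrho}X_\zeta\le C\varrho\Big\{\int_0^1\sqrt{V\log(e/\delta)}\,d\delta+v\Big\}\le C\varrho(\sqrt V+v).$$

Apply this with $\varrho_j=2^j\{C_1(V+z)\}^{1/2}$ and $v^2=z+j+2$, for $j\ge0$. Given $c>0$, a large $C_1$ makes each bound at most $c\varrho_j^2/4$. Hence $Y=\sup_\zeta(X_\zeta-c|\zeta|^2)$ satisfies $P\{Y>C(V+z)\}\le e^{-z}$. After enlarging $C$,

$$Ee^{Y/C}\le2e^V.\tag{5}$$

Now let $x_t$ be the observed pairs and $\xi_t$ the centered ratings. Conditionally on the pairs, $Ee^{v\xi_t}\le e^{\kappa v^2/2}$. The log-likelihood ratio is at most $\sum_t\{\xi_t\zeta(x_t)-\zeta(x_t)^2/(2\kappa)\}$. Therefore

$$\frac1{4\kappa}\sum_t\hat\zeta(x_t)^2\le Y_1+\lambda\,\mathrm{Pen}(\gamma),\qquad
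Y_1=\sup_\zeta\sum_t\Big\{\xi_t\zeta(x_t)-\frac{\zeta(x_t)^2}{4\kappa}\Big\},$$

and $Y_1$ satisfies (5).

Next put $Y_2=\sup_\zeta\{|\Omega|\,\|\zeta\|^2-3\sum_t\zeta(x_t)^2\}$, with the norm taken under the uniform measure. Introduce independent copies $\tilde x_t$ and independent random signs $\sigma_t$. By Jensen's inequality and symmetry, $Ee^{Y_2/C}$ is at most the same exponential moment of

$$\sup_\zeta\sum_t\big[2\sigma_t\{\zeta(\tilde x_t)^2-\zeta(x_t)^2\}-\{\zeta(\tilde x_t)^2+\zeta(x_t)^2\}\big].$$

All values of $\zeta$ are bounded by $\kappa^2$, so the signed sum has sub-Gaussian increments given the double sample. Thus $Y_2$ also satisfies (5).

Finally, $|\Omega|\,\|\hat\zeta\|^2\le Y_2+12\kappa\{Y_1+\lambda\,\mathrm{Pen}(\gamma)\}$. Markov's inequality and (2) give the tail bound. Integrating it with $\lambda=0$ gives the risk bound. ∎

**Lemma A3.** *There is $c_0\in(0,1]$, depending only on $\kappa$, with the following property. Let $E_1,\dots,E_b$ be disjoint sets of user-item pairs. Suppose that $\mathcal S$ contains a family indexed by $\{1,\dots,G\}^b$, $G\ge2$, in which the means on $E_a$ depend only on the $a$th index and all other means are fixed. Suppose that changing one index changes the vector of means by a squared Euclidean distance in $[\sigma,\bar\sigma]$. If $|\Omega|\bar\sigma/(nm)\le c_0\log G$, then $\mathcal R(\mathcal S)\ge cb\sigma/(nm)$.*

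*Proof.* Draw the indices independently and uniformly, and condition on all but the $a$th. For small $c_0$, (2) bounds the divergence between any two of the remaining data laws by $\frac14\log G$. Every estimator of the $a$th index then errs with probability at least $1/10$, by Pinsker's inequality if $G=2$ and by Fano's inequality otherwise.

Given estimated densities, choose the index whose densities on $E_a$ are nearest in summed squared Hellinger distance. By the triangle inequality and (2), an error forces a summed loss of at least $c\sigma$ on $E_a$. Sum over $a$. ∎

### Proof of Lemma 1

Write $x=(u,i)$ and $\ell=\tilde\theta-\theta$. After absorbing the group effects into the individual factors, each $\ell(x)$ is a quadratic polynomial in $D$ variables. Put

$$\phi_x(z)=g(\theta_x+z)-g(\theta_x)\quad(|\theta_x+z|\le A),\qquad\zeta_\ell(x)=\phi_x\{\ell(x)\}.$$

Fix $\Pi$, and consider only those $\ell$ with $\|\zeta_\ell\|\le\varepsilon$. Define

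$$F_\ell=(R+1)^2(|\zeta_\ell|+\eta),\qquad H=(R+1)^3.$$

Since $\eta\le R\varepsilon$, we have $\|F_\ell\|\le H\varepsilon$.

*Step 1: a polynomial that detects large errors.* Let $p=\lceil R^2\rceil$ and $b=1+1/R$, so that $b^p\ge R+1$. Set

$$w(y)=y\Big(\frac{y+R}{R+1}\Big)^p,\qquad W=w^{4p}\ge0.$$

For $t\ne0$ in the range of $\phi_x$, let $\rho=\rho_x(t)$ be the solution of $\phi_x(\rho)=t$ nearest to zero. We claim that

$$W\{\ell(x)/\rho\}\ge1\qquad\text{if }\zeta_\ell(x)/t\ge1,\tag{6}$$

$$W\{\ell(x)/\rho\}\le\{F_\ell(x)/|t|\}^4\qquad\text{if }|t|\ge F_\ell(x).\tag{7}$$

Put $y=\ell(x)/\rho$. In (6), the intermediate value theorem gives $y\ge1$, so $w(y)\ge1$.

For (7), we may assume $y\ne0$. Put $y_0=y$ if $y>0$ and $y_0=|y|/R$ if $y<0$. For $0<s\le1$, let $a(s)=|\phi_x(s\rho)|+\eta$. First,

$$a(s)\le(R+1)\{|\zeta_\ell(x)|+\eta\}\qquad\text{for }s\le\min(y_0,1).$$

For $y>0$ this follows from monotonicity. For $y<0$ it follows from (4), with $B_1$ joining $\theta_x$ to $\theta_x+s\rho$ and $B_2$ joining $\theta_x$ to $\theta_x+\ell(x)$. Second,

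$$a(\tilde s)\le(R+1)a(s)\qquad\text{for }s<\tilde s\le\min(bs,1).$$

This follows from (4), with $B_2$ joining $\theta_x$ to $\theta_x+s\rho$ and $B_1$ continuing to $\theta_x+\tilde s\rho$.

Let $j\ge0$ be the least integer with $b^jy_0\ge1$. The two displays give

$$|t|<a(1)\le(R+1)^{j-1}F_\ell(x).$$

Since $|t|\ge F_\ell(x)$, we have $j\ge2$. Hence $y_0<b^{-(j-1)}<1$ and $y_0^p\le(R+1)^{-(j-1)}\le F_\ell(x)/|t|$.

If $0<y<1$, then $|w(y)|\le y=y_0$. If $-R<y<0$, then $|w(y)|\le|y|b^{-p}\le y_0$. Thus $W(y)\le y_0^{4p}$, which proves (7).

*Step 2: a small collection of envelopes.* Take a Poisson process on the pairs $(x,t)$ of Step 1, with intensity

$$\tau\,\Pi(x)\,2|t|\,dt,\qquad\tau=(16H^2\varepsilon^2)^{-1}.$$

The total intensity is finite. Summing over the points of the process, define

$$\Psi(\ell)=\sum_{(x,t)}W\{\ell(x)/\rho_x(t)\}.$$

This is a random polynomial in $D$ variables, of degree at most $8p(p+1)\le CR^4$.

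Fix $\ell$ and $\ell_0$, and write $F=F_{\ell_0}$. By (7),

$$E\sum_{(x,t)}\min[1,W\{\ell_0(x)/\rho_x(t)\}]
\le\tau\sum_x\Pi(x)\int_{\mathbb R}\min\{1,F(x)^4/t^4\}\,2|t|\,dt
=4\tau\|F\|^2\le\tfrac14.$$

Markov's inequality gives $P\{\Psi(\ell_0)<1/2\}\ge1/2$.

The region $U=\{(x,t):\zeta_\ell(x)/t\ge1,\ |t|\ge2F(x)\}$ has intensity

$$\Lambda=\tau\sum_x\Pi(x)\{\zeta_\ell(x)^2-4F(x)^2\}_+\le\tau\varepsilon^2\le1.$$

With probability at least $\Lambda/e$, it contains exactly one point. Independently, with probability at least $1/2$, the points outside $U$ contribute less than $1/2$ to $\Psi(\ell_0)$. A point in $U$ contributes at least 1 to $\Psi(\ell)$ by (6), and at most $1/16$ to $\Psi(\ell_0)$ by (7). Therefore

$$P\{\Psi(\ell)\ge1>\Psi(\ell_0)\}\ge\frac{\Lambda}{2e}\ge\frac\tau6\big\|(|\zeta_\ell|-2F_{\ell_0})_+\big\|^2.\tag{8}$$

Choose a maximal collection of centers $\ell_0$ such that the test $\Psi\ge1$ separates each pair with probability at least $\tau(\delta\varepsilon/4)^2/6=\delta^2/(1536H^2)$. By Lemma A1, there are at most $(R/\delta)^{CD}$ centers. By maximality and (8), each $\ell$ can be assigned a center with

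$$\big\|(|\zeta_\ell|-2F_{\ell_0})_+\big\|\le\delta\varepsilon/4.\tag{9}$$

*Step 3: packing within an envelope.* Fix a center, with envelope $F$, and consider a $\delta\varepsilon$-separated family assigned to it. Clip each $\zeta_\ell(x)$ to $[-2F(x),2F(x)]$, and call the result $\bar\zeta_\ell(x)$. By (9), the clipped functions are $\delta\varepsilon/2$-separated.

Draw $x$ with probability $\Pi(x)F(x)^2/\|F\|^2$, and then draw $t$ uniformly from $(-2F(x),2F(x))$. By monotonicity and continuity, the test $\zeta_\ell(x)\ge t$ is either constant or of the form $\ell(x)\ge z_{x,t}$. It is therefore a polynomial inequality of degree at most two. It separates two members $\ell_1,\ell_2$ with probability

$$\frac{\sum_x\Pi(x)F(x)|\bar\zeta_{\ell_1}(x)-\bar\zeta_{\ell_2}(x)|}{4\|F\|^2}
\ge\frac{\|\bar\zeta_{\ell_1}-\bar\zeta_{\ell_2}\|^2}{16\|F\|^2}\ge\frac{\delta^2}{64H^2}.$$

Lemma A1 bounds the size of the family by $(R/\delta)^{CD}$. Multiplying by the number of centers proves the lemma. ∎

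### Proof of Theorem 1

*Upper bound.* Take $R=2\kappa^2J$ and $\eta=(R/d)^{1/2}$. By Assumption 2, $\mu[B]/\kappa\le g[B]\le\kappa\mu[B]$.

Suppose that adjacent intervals satisfy $|B_2|\ge R|B_1|$ and $g[B_1]>R\,g[B_2]$. Then the first two terms in (3) exceed $J$. The third is therefore at most $J$, which gives $g[B_1]\le\eta$. Thus (4) holds.

Since $\eta/R\le d^{-1/2}$, Lemmas 1 and A2 apply with $V=CD\log(eJ)$. In addition, (2) gives the deterministic bound $h^2(\hat\gamma,\gamma)\le C\omega^2$.

*Lower bound.* By symmetry, assume $n\ge m$. Set all group effects to zero. Let $k=1$ if $K\le5$. Otherwise, let $k$ be the largest power of 4 with $6k\le K$. In both cases,

$$D/48\le nk\le D.$$

We construct two families of scores, each using $k$ blocks of items. Unused items have score zero. In Lemma A3, the sets $E_a$ will be the $nk$ combinations of a user and a block.

For the first family, we may assume $\omega>0$. Each block has $\lfloor m/k\rfloor$ items. Choose two scores in $[-A,A]$ whose means differ by $\eta_0=c\min(\omega,d^{-1/2})$. Each user chooses one of the two scores for each block. Then $\sigma=\bar\sigma=\eta_0^2\lfloor m/k\rfloor$, and $|\Omega|\bar\sigma/(nm)\le48d\eta_0^2$. For small $c$, Lemma A3 gives

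$$\mathcal R\ge c\min(\omega^2,1/d).\tag{10}$$

This suffices when $J$ is bounded by a constant, so assume that $J$ is large.

For the second family, choose $B_1,B_2$ for which all three terms in (3) exceed $J/2$. Put

$$\eta_1=\mu[B_1],\qquad G=\lfloor\sqrt{J/2}\rfloor,\qquad s=\Big\lfloor\frac{c_0nm\log G}{9|\Omega|\eta_1^2}\Big\rfloor.$$

Since $|\Omega|\le nm$ and $\eta_1\le\kappa$, we have $s\ge1$ for large $J$. Also, $kGs\le mG\log G/(d\eta_1^2)\le m$. We can therefore form $k$ blocks, each consisting of $G$ cells of $s$ items.

Let $a$ be the endpoint of $B_1$ outside $B_2$, and let $a-\Delta$ be the common endpoint. Here $\Delta$ may have either sign. In each block, each user chooses $j\in\{1,\dots,G\}$ and has score $a-\Delta(j-l)^2$ on cell $l$. This score lies in $B_2$ unless $l=j$.

Changing $j$ changes the means on two cells by amounts in $[\eta_1,2\eta_1]$. On every other cell, it changes them by at most $2\eta_1/J$. Lemma A3 applies with $\sigma=s\eta_1^2$ and $\bar\sigma=9s\eta_1^2$, and gives

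$$\mathcal R\ge c\,\frac{nk\log G}{|\Omega|}\ge c\,\frac{\log(eJ)}d.$$

*Bounded factors.* It remains to show that both families lie in $\mathcal S(A,L)$. Put $x=(j-1)/(G-1)$, $y=(l-1)/(G-1)$ and $w=\Delta(G-1)^2$. Then $|w|\le2A$, and

$$a-\Delta(j-l)^2=(a-wx^2,\ 2wx,\ -w)\,(1,\ y,\ y^2)'.$$

Thus each block uses three user coordinates bounded by $4A$ and three item coordinates bounded by 1. The first family needs only one coordinate of each kind.

Let $L_0^2=6AK^{-1/4}\le L^2$. If $K\le5$, then $4A\le L_0^2$. Dividing the user coordinates by $L_0$ and multiplying the item coordinates by $L_0$ gives admissible factors.

For $K\ge6$, we use an elementary form of Kashin's representation (see Lyubarskii and Vershynin, 2010). There are orthogonal $k\times k$ matrices $U_1,U_2$ such that all entries of $U_1$, $U_2$ and $U_1U_2'$ equal $\pm k^{-1/2}$. For $k=4$, take $\frac12\mathbf 1\mathbf 1'-I$ and the normalized Sylvester-Hadamard matrix. For other powers of 4, take their tensor powers. For any $v\in\mathbb R^k$,

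$$\|v\|_2^2=(U_1v)'U_1U_2'(U_2v)\le k^{-1/2}\|U_1v\|_1\|U_2v\|_1.$$

Let $\Gamma$ be the $2k\times k$ sign matrix obtained by stacking $\sqrt kU_1$ and $\sqrt kU_2$. Then $\|\Gamma v\|_1\ge2k^{3/4}\|v\|_2\ge2k^{1/4}\|v\|_1$. Comparing support functions shows that every $z\in[-4A,4A]^k$ equals $\Gamma'\alpha$ for some $\alpha$ with

$$\|\alpha\|_\infty\le2Ak^{-1/4}\le L_0^2.$$

For each of the three user coordinates, collect its values over the $k$ blocks into $z$, and give the user the vector $\alpha/L_0$. Give an item in block $b$ the $b$th column of $\Gamma$, multiplied by $L_0$ and by its corresponding coordinate. This reproduces the scores using $6k\le K$ coordinates, all bounded by $L_0$. Set the remaining coordinates, and the factors of unused items, to zero. ∎

### Proof of Corollary 1

For $d\ge1$, the quantity $\log(eJ)/d$ is bounded. Hence the risk has order $\log(eJ)/d$.

(i) Doubling gives $J\le1\vee C_0$. Conversely, suppose that $J<R$ for all $d$, with $R$ an integer. Letting $d\to\infty$ shows that $\mu[B_1]\le R\mu[B_2]$ for adjacent intervals with $|B_2|\ge R|B_1|$. Given adjacent intervals of equal length, cut the first into $R$ equal pieces and append them to the second one at a time. Each step multiplies the increment of $\mu$ by at most $R+1$. Thus $\mu$ is doubling with $C_0=(R+1)^R$.

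(ii) Take a fixed $B_2$ on the flat side, and $B_1$ of length $cd^{-1/3}$ on the other side. Then $cd^{1/3}\le J\le Cd$.

(iii) Let $\mu'=e^{-\chi(s)}$ on $(e^{-s-1},e^{-s})$ for $s=1,3,5,\dots$, and let $\mu'=1$ elsewhere in $[-1,1]$. An affine rescaling places the means in the range required by Assumption 2. It changes $J$ by at most a constant factor, so we ignore it.

If the minimum in (3) exceeds 2, then $|B_1|\ge\mu[B_1]\ge d^{-1/2}$ and $|B_2|\ge2|B_1|$. A part of $B_2$ of length at least $|B_1|$ therefore lies outside $[0,d^{-1/2}]$. On that part, $\mu'\ge e^{-\chi(\log d)}$. Hence $J\le2\vee e^{\chi(\log d)}$.

For $d\ge e^{16}$, choose an odd $s\in[\frac18\log d,\frac14\log d]$. Let $B_2=[e^{-s-1},e^{-s}]$, and let $B_1$ adjoin it on the right with length $e^{-\chi(s)/2}|B_2|$. The first two terms in (3) equal $e^{\chi(s)/2}$, and the third is at least $e^s/3$. By concavity, $\log J\ge\chi(\log d)/16-\log3$. ∎

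### Proof of Corollary 2

For the upper bound, take $A=4KL^2$. If $|B_2|/|B_1|>2A\vee1$, then $|B_1|<1$ and $|B_2|>|B_1|$. Since $|(\log\mu')'|\le1$, it follows that $\mu[B_1]\le e^2\mu[B_2]$. Thus $J\le2A\vee e^2$. Together with $J\le1\vee d\omega^2$, this gives $J\le C\min(K,d)$.

For the lower bound, take $A=L^2K^{1/4}/6$, so that $\omega\ge c$. Put $z=\min(A,d)^{1/2}$. If $z\ge2$, use $B_1=[-z,0]$ and $B_2=[-z^2,-z]$. Then $\mu[B_1]\ge c_2/5$ and $\mu[B_2]\le c_2e^{-z}$, so $J\ge cz$. The same bound holds for $z<2$ because $J\ge1$. Hence $\log(eJ)\ge c\log\{e\min(K,d)\}$, and Theorem 1 applies. ∎

### Proof of Theorem 2

The family leading to (10) needs only one coordinate when $K\le5$, so it gives the lower bound. For the upper bound, by Lemma A2 and $h^2\le C\omega^2$, it suffices to prove $\mathcal N(\varepsilon,\delta)\le(C/\delta^4)^D$, where $D=n+m$.

Take a packing $\zeta_1,\dots,\zeta_G$, and put $U_j=\{(x,t):t\ne0,\ \zeta_j(x)/t\ge1\}$. Consider a Poisson process with intensity $\tau\Pi(x)2|t|\,dt$ on $|t|\le\kappa^2$, where $\tau\varepsilon^2=4\delta^{-2}\log(2G)$.

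Each $U_j$ has intensity at most $\tau\varepsilon^2$. Since $\big|y|y|-z|z|\big|\ge(y-z)^2/2$, each symmetric difference has intensity at least $\tau\delta^2\varepsilon^2/2$. So, with probability at least $7/8$, the sets $U_j$ capture distinct subsets of the process. By Markov's inequality, with probability at least $1/2$, at least half of them capture at most $s=4\tau\varepsilon^2$ points. Fix a realization with both properties.

Write the scores as $a_ub_i$, and fix the signs of all factors. There are at most $3^D$ choices. Let $w\in\mathbb R^D$ list the numbers $\log|a_u|$ and $\log|b_i|$, with zero in place of $\log0$. By monotonicity, whether a given point $((u,i),t)$ is captured is either determined by the signs or equivalent to an inequality $v'w\ge c_v$. Here $v$ is plus or minus the sum of the coordinate vectors of $u$ and $i$.

We now use the argument of Chow (1961). A captured subset is determined by the sum of its vectors $v$, taken over the points not determined by the signs. Indeed, suppose that $w$ and $\tilde w$ capture $T$ and $\tilde T$ with equal sums. Then

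$$0=\sum_{T\setminus\tilde T}v'(w-\tilde w)+\sum_{\tilde T\setminus T}v'(\tilde w-w).$$

Every term is positive, so $T=\tilde T$.

For a subset of at most $s$ points, the sum is an integer vector of $\ell_1$ norm at most $2s$. There are at most $\{2e(1+2s/D)\}^D$ such vectors. Thus $G/2\le\{6e(1+2s/D)\}^D$. With $z=(2G)^{1/D}$, we obtain $z\le12e(1+32\delta^{-2}\log z)\le C\delta^{-2}\sqrt z$, and hence $z\le C\delta^{-4}$. ∎

### Proof of Theorem 3

(i) The claim is trivial for $d<1$. For $d\ge1$, absorb the group effects to obtain $D$ coordinates in $[-2L,2L]$. Changing each coordinate by at most $t$ changes every score by at most $4KLt$. A grid therefore gives $\mathcal N(\varepsilon,\delta)\le(1+CK\sqrt d/\delta)^D$ for $\varepsilon\ge d^{-1/2}$. Apply Lemma A2 with $V=CD\log(e+dK)$.

(ii) By rescaling the factors, take $L=1$. The means lie in $[1/2,3/4]$, so Assumption 2 holds with $\kappa=6$. The upper bound follows from the proof of (i).

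The function $\mu$ is nondecreasing on $[-A,A]$ for $A=1/6$. Taking $B_2=[-A,0]$ and $B_1=[0,Ad^{-1/3}]$ gives $J\ge cd^{1/3}$ for $d\ge1$. By Theorem 1, the risk is at least $c$ for $d<1$, and at least $c\log(ed)/d$ for $d\ge1$. It remains to prove

$$\mathcal R(\mathcal S_1)\ge cH/d,\qquad H=\min(d,\log K),$$

for $d\ge1$ and $K$ larger than an absolute constant.

Assume $n\ge m$, and put $m_0=\lceil mH/d\rceil\le m$. Since $d\le m/K$, we have $KH\le m_0\le2mH/d$. Let $G=\lceil e^{KH/512}\rceil$.

By comparing volumes, the cube $[0,1/2]^{K-1}$ contains at least $\{(K-1)/(8\pi e)\}^{(K-1)/2}$ points at mutual Euclidean distance at least 1. For large $K$, this number exceeds $G$. Select $G$ of the points, $z_1,\dots,z_G$. Each user chooses a factor $(z_j',1)'$, and all group effects are zero.

Give each of $m_0$ items an independent factor $(w',y)'$, where $w$ is uniform on $[-1,1]^{K-1}$ and $y$ is independent and uniform on $[0,1]$. The other items have factor zero.

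The periodic function $\varphi(t)=\max(\sin2\pi t,0)$ has Fourier coefficients of modulus $1/4$ at frequencies $\pm1$. For $v=z_j-z_l$ with $j\ne l$, Parseval's identity in $y$ gives

$$E\{\varphi(z_j'w+y)-\varphi(z_l'w+y)\}^2\ge\frac14\{1-E\cos(2\pi v'w)\}
=\frac14\Big\{1-\prod_{s}\frac{\sin2\pi v_s}{2\pi v_s}\Big\}\ge\frac18.$$

The last step uses $\|v\|_2\ge1$ and $0\le(\sin t)/t\le e^{-t^2/6}$ for $|t|\le\pi$.

By Hoeffding's inequality, the sum of these squared differences over the $m_0$ items falls below $m_0/16$ with probability at most $e^{-m_0/128}$. The union bound over all pairs is at most $2e^{-KH/256}<1$. Fix item factors for which no pair fails.

Apply Lemma A3 with one set $E_a$ per user, $\sigma=a_0^2m_0/16$ and $\bar\sigma=a_0^2m_0$. Its condition holds when $a_0^2\le c_0/2048$, because

$$|\Omega|\bar\sigma/(nm)\le4a_0^2KH\le c_0\log G.$$

We conclude that $\mathcal R(\mathcal S_1)\ge cm_0/m\ge cH/d$. ∎
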